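# Protection of a finite-energy grid qudit to high order in the noise by reservoir engineering with two dissipation channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Robin, Rouchon and Sellem recently introduced a Lindblad equation that stabilizes Gottesman-Kitaev-Preskill (GKP) states with only two dissipators, $\sin(\eta q)+i\epsilon\cos(\eta q)p$ and its Fourier transform. At $\eta=\sqrt\pi$, their simulations show little protection against photon loss. We prove that for $\eta^2=\pi m$, with $m\ge3$ an integer and $\epsilon\eta<1$, the same equation has an exact noiseless subsystem at finite energy: a qutrit for $m=3$ and a qubit for $m=4$. Under photon loss at rate $\kappa\to0$, its logical error rate is asymptotic to an explicit constant times $\kappa^{1/(\epsilon\eta)+1/2}$. For small $\epsilon$ and stationary initial states, the error rate is exponentially small in $1/\epsilon$ under any polynomial noise of bounded degree and under miscalibration of $\eta$, below a threshold that is polynomial in $\epsilon$. The results on loss and polynomial noise extend to the qubit at $\eta=\sqrt\pi$ if the parity of the number of jumps in each channel is recorded without error.

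## 1 INTRODUCTION

The GKP code [1] stores quantum information in grid states of one oscillator, and engineered dissipation offers a way to correct it without measurements [2]. Four dissipators containing real exponentials of the quadratures have the finite-energy code states as exact dark states [3]. Their linearization can in principle be realized in a superconducting circuit, but it has an intrinsic logical error rate, exponentially small and nonzero [4,5]. The decay rates in [4,5] are derived formally for quadrature noise and observed numerically for photon loss, dephasing and the Kerr effect.

Robin, Rouchon and Sellem [6] simplified this scheme by keeping two dissipators and halving the parameter $\eta$ from $2\sqrt\pi$ to $\sqrt\pi$. They fitted a logical decay rate proportional to $\kappa^{0.88}$ under photon loss, and concluded that the simplification costs robustness.

Here we show that this cost comes from the value of $\eta$, and that two channels are enough. For $\eta^2\in\{3\pi,4\pi,5\pi,\dots\}$ and $\epsilon\eta<1$, we prove three results about the equation of [6].

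- It acts as the identity on a logical subsystem, and its stationary states have $O(1/\epsilon)$ photons (Theorem 1).
- It corrects photon loss to order $1/(\epsilon\eta)+1/2$. We find the limiting logical dynamics as $\kappa\to0$, including the constant in the rate (Theorem 2).
- For small $\epsilon$, stationary states are protected exponentially in $1/\epsilon$ against all polynomial noise of bounded degree and against miscalibration, below a threshold polynomial in $\epsilon$ (Theorem 3).

At $\eta=\sqrt\pi$, each jump applies a known Pauli operator. Two perfect parity counters then restore the protection against loss and polynomial noise (Theorem 4).

Arrhenius laws have been derived for GKP Hamiltonians coupled to thermal baths [7,8]. Autonomous correction to a prescribed order is possible under Knill-Laflamme conditions, with dissipators tailored to the error set [9]. For cat qubits under loss, exponential suppression of bit flips has been proved [10]. We know of no earlier proof that a fixed pair of dissipators suppresses all logical errors of an oscillator to an order that grows with its energy. We use the notion of noiseless subsystem from [11], modular logical operators as in [4,12,13], and the reduction of periodic observables to a one-dimensional diffusion from [5,6].

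Sections 2 and 3 introduce the encoding and the dynamics. Sec. 4 contains the a priori estimates and Sec. 5 the conservation of logical observables. We treat photon loss in Sec. 6, general perturbations in Sec. 7 and jump counting in Sec. 8. Sec. 9 comments on implementation. Three technical proofs are given in the Appendix.

## 2 Gottesman-Kitaev-Preskill subsystems

Let $[q,p]=i$, $\mathbf a=(q+ip)/\sqrt2$ and $N=\mathbf a^\dagger\mathbf a$. Operator identities and inequalities are understood as forms on the Schwartz space $\mathcal S$. Throughout,
$$\eta^2=\pi m,\quad m\in\{1,2,\dots\},\qquad 0<\delta:=\epsilon\eta<1 .$$
We set $x=\eta q$, $y=\eta p$, $Q=\epsilon q$, $P=\epsilon p$ and $\langle Q\rangle=(1+Q^2)^{1/2}$. The zeros of $\cos x$ are called *walls*. They cut the line into cells, labelled by the integer $\iota(x)$ nearest to $x/\pi$.

A bounded function $f$ has *type* $a\in\mathbb Z$ if $f(x+\pi)=e^{2\pi ia/m}f(x)$. Its Fourier modes are then $e^{2ikx/m}$ with $k\equiv a \pmod m$. Since $[x,y]=i\pi m$, functions $f,h$ of types $a,b$ satisfy
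$$f(x)h(y)=e^{-4\pi iab/m}\,h(y)f(x). \tag{1}$$
In particular, $\pi$-periodic functions of $x$ commute with $h(y)$. Define
$$Z=e^{2\pi i\,\iota(x)/m},\qquad X=e^{2\pi i\,\iota(y)/m},\qquad \mathfrak M=\operatorname{span}\{Z^aX^b\}.$$

For odd $m$, put $d=m$. By (1), $\mathfrak M$ is the algebra of $d\times d$ matrices.

For even $m$, put $d=m/2$ and $Z'=e^{2\pi i\lfloor\iota(x)/2\rfloor/d}$, and define $X'$ likewise. The operator $Z'$ is a combination of the $Z^a$ with $a\equiv1\pmod d$. Hence $Z'X'=e^{-2\pi i/d}X'Z'$, and $Z',X'$ generate the $d\times d$ matrices inside $\mathfrak M$.

In both cases we get a factorization
$$L^2(\mathbb R)=\mathbb C^d\otimes\mathcal G .$$
The *logical state* of $\rho$ is $\operatorname{Tr}_{\mathcal G}\rho$, and all error rates below refer to it. We have $d\ge2$ exactly when $m\ge3$.

## 3 TWO-DISSIPATOR DYNAMICS

With $D[M]\rho=M\rho M^\dagger-\frac12\{M^\dagger M,\rho\}$, the generator of [6] is $\mathcal L=D[M_1]+D[M_2]$, where
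$$M_1=\sin x+\delta\cos x\,\partial_x,\qquad M_2=\sin y-i\cos y\;Q .$$
Adding photon loss with a fixed thermal occupation $n_{\rm th}\ge0$ gives
$$\mathcal L_\kappa=\mathcal L+\kappa(1+n_{\rm th})D[\mathbf a]+\kappa n_{\rm th}D[\mathbf a^\dagger],\qquad \nu:=\frac{\kappa(1+2n_{\rm th})}{2\epsilon^2}.$$
We always take $\nu\le1$. These generators are invariant under $(q,p)\mapsto(p,-q)$, so every estimate for $q$ has a counterpart for $p$.

The protection rests on two facts. The derivative in $M_1$ has a coefficient that vanishes at the walls, so $M_1$ moves nothing from one cell to the next. The operator $M_2$ translates $x$ by exactly $m$ cells. Thus $\iota(x)$ is conserved modulo $m$, a statement that is empty for the choice $m=1$ of [6].

Primes denote derivatives in $x$. Set
$$A_\nu f=\tfrac{\delta^2}{2}\big((\cos^2x+\nu)f'\big)'-\delta\sin x\cos x\,f'.$$
For a real function $g$ of $Q$, write $g_\pm=g(Q\pm\delta)$ and
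$$u=\tfrac18\big((1+\delta)^2-Q^2\big)(g_++g_--2g),$$
$$\mathcal Bg=\tfrac14(1+Q)^2(g_--g)+\tfrac14(1-Q)^2(g_+-g)+|u|_++|u|_- .$$

**Lemma 1 (Heisenberg picture).** *Let $f,h$ be smooth functions, each with a type. Then*
$$\mathcal L_\kappa^*\big(f(x)h(y)\big)=(A_\nu f)h+f(A_\nu h)-\tfrac\kappa4\{x,f'h\}-\tfrac\kappa4\{y,fh'\}. \tag{2}$$
*If $V(x)\ge0$ is smooth and $\pi$-periodic, and $g(Q)$ is real and smooth with polynomially bounded derivatives, then*
$$\mathcal L_\kappa^*(Vg)\le A_\nu(Vg)-\tfrac\kappa2x(Vg)'+V\,\mathcal Bg. \tag{3}$$

*Proof.* For any function $F$ of $x$, $[F,M_1]=-\delta\cos x\,F'$. Hence
$$D^*[M_1]F=\tfrac12\big(M_1^\dagger[F,M_1]+[M_1^\dagger,F]M_1\big)=A_0F .$$
For any $O$,
$$D^*[\mathbf a]O=-\tfrac14\big([q,[q,O]]+[p,[p,O]]\big)+\tfrac i4\big(\{p,[q,O]\}-\{q,[p,O]\}\big),$$
and the second term changes sign for $\mathbf a^\dagger$. Since $f(x)$ commutes with $M_2,M_2^\dagger$ and $h(y)$ with $M_1,M_1^\dagger$, we obtain (2).

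Let $T=e^{iy}$, so that $Tg(Q)T^{-1}=g_+$ and
$$M_2=\tfrac1{2i}\big(T(1+Q)-T^{-1}(1-Q)\big).$$
Expanding gives
$$D^*[M_2]g=\tfrac14(1+Q)^2(g_--g)+\tfrac14(1-Q)^2(g_+-g)+T^{-1}uT^{-1}+TuT .$$
By Cauchy-Schwarz, the last two terms sum to at most $|u|_++|u|_-$. As $V$ commutes with $T$ and $Q$, (3) follows. ∎

The $\epsilon^2$ terms of $A_0$ are half those printed in [6]. As a check, the invariant density $|\cos x|^{2/\delta}$ of $A_0$ is the square of a function annihilated by $M_1$.

## 4 A priori estimates

We use one family of weights for the energy and another for the distance to the walls. For $k\ge2$ and $\mu>0$, set $c=\cos^2x$ and
$$g_k=\langle Q\rangle^k,\qquad V_\mu=(c+\mu)^{-k/2},\qquad k_*=1+\frac2\delta,\qquad\gamma_k=\frac{\delta^2k}{2}(k_*-k).$$

**Lemma 2 (Weights).** *With $C$ depending only on an upper bound for $k\delta$,*
$$\mathcal Bg_k\le\Big(-\gamma_k+\frac C{\langle Q\rangle}\Big)g_k,\qquad |g_k'|+|g_k''|\le \frac{C g_k}{\langle Q\rangle}. \tag{4}$$
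*For $\nu\le\mu$,*
$$A_\nu V_\mu\le\frac{\delta^2k}2\Big(c-(1-c)\frac{(k_*-k)c+\nu}{c+\mu}\Big)V_\mu,\qquad |V_\mu'|\le\frac{k}{2\sqrt\mu}V_\mu. \tag{5}$$
*For $W=g_k$ or $W=V_\mu$, and $j=1,2$,*
$$|\langle\phi,[W,M_j]\psi\rangle|\le C\|W^{1/2}\phi\|\,\|W^{1/2}\psi\|. \tag{6}$$

The proof is in Appendix A. Since $xg_k'\ge0$, (3) and (4) give $\mathcal L_\kappa^*g_k\le Cg_k$ for every $k$, and
$$\mathcal L_\kappa^*g_k\le-\tfrac12\gamma_kg_k+C(2C/\gamma_k)^k\qquad(2\le k<k_*). \tag{7}$$

We now make precise what is meant by a solution. Call an operator *tame* if it and its formal adjoint map $\mathcal S$ into itself, and both satisfy $\|N^jA\psi\|\le C_j\|(N+1)^{j+j_0}\psi\|$ for some $j_0$ and all $j\ge0$. Consider a generator
$$\mathcal K\rho=K\rho+\rho K^\dagger+\sum_jL_j\rho L_j^\dagger$$
with finitely many tame coefficients and $\mathcal K^*(1)\le0$. A *realization* of $\mathcal K$ is a strongly continuous semigroup of completely positive, trace-nonincreasing maps whose generator equals $\mathcal K$ on the operators $|\phi\rangle\langle\psi|$ with $\phi,\psi\in\mathcal S$. A positive operator $\rho$ is *regular* if $\operatorname{Tr}(N^j\rho)<\infty$ for all $j$. Put $\mathsf G_k=\langle Q\rangle^k+\langle P\rangle^k$.

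**Lemma 3 (Well-posedness).** *Every such $\mathcal K$ has a realization. Suppose that $\mathcal K^*\mathsf G_k\le C_k\mathsf G_k$ for all even $k\ge2$. Then the realization is unique. For regular $\rho_0$, the solution $\rho_t$ is regular and*
$$\tfrac d{dt}\operatorname{Tr}(O\rho_t)=\operatorname{Tr}(O\,\mathcal K\rho_t)$$
*for every bounded or tame $O$. If $\Psi_t$ is any realization of another such generator $\mathcal K'$, then*
$$\|\Psi_t\rho_0-\rho_t\|_1\le\int_0^t\|(\mathcal K'-\mathcal K)\rho_s\|_1\,ds. \tag{8}$$

The proof is in Appendix B. The lemma applies to $\mathcal L_\kappa$, whose realization therefore preserves the trace. We write $\Phi_t$ for the realization of $\mathcal L$.

## 5 Conservation of logical observables

**Lemma 4 (Commutation).** *Let $O\in\mathfrak M$ and $M\in\{M_1,M_2,M_1^\dagger,M_2^\dagger\}$. Then $\langle M\psi,O\phi\rangle=\langle\psi,OM^\dagger\phi\rangle$ for all $\phi,\psi\in\mathcal S$.*

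*Proof.* Let $Z_\tau$ be the function $Z$ mollified at scale $\tau$. It commutes with $M_2$ and $M_2^\dagger$. Its commutators with $M_1$ and $M_1^\dagger$ are $\mp\delta\cos x\,Z_\tau'$. This function is supported within $\tau$ of the walls, where $|\cos x|\le\tau$ and $|Z_\tau'|\le C/\tau$. So it is uniformly bounded and tends to zero almost everywhere.

It follows that $Z$ preserves the domain of the closure $\overline M$ and commutes with $\overline M$ there. The same holds for $X$, and hence for every element of $\mathfrak M$. Therefore
$$\langle M\psi,O\phi\rangle=\langle\overline MO^\dagger\psi,\phi\rangle=\langle\psi,OM^\dagger\phi\rangle .\qquad∎$$

**Theorem 1 (Noiseless subsystem).** *Let $\eta^2=\pi m$ with $m\ge3$ an integer, and $\delta=\epsilon\eta<1$.*

1. *On $\mathbb C^d\otimes\mathcal G$, we have $\Phi_t=\mathrm{id}\otimes\Phi_t^{\mathcal G}$ for a semigroup of channels $\Phi_t^{\mathcal G}$.*
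2. *For every state $\rho_0$, the averages $t^{-1}\int_0^t\Phi_s\rho_0\,ds$ converge in trace norm to a stationary state with the same logical state.*
3. *In every stationary state, $\langle N\rangle\le10\eta/\epsilon$, and the laws of $x$ and of $y$ modulo $\pi$ have density proportional to $|\cos|^{2/\delta}$.*

Every logical state is thus carried by a stationary grid state of finite energy.

*Proof.* By Lemma 4, $\operatorname{Tr}(O\mathcal L\rho)=0$ for $O\in\mathfrak M$ and regular $\rho$. Regular states are dense, so $\Phi_t^*O=O$. A unitary fixed by a unital completely positive map lies in its multiplicative domain [14]. Hence $\Phi_t^*(OAO')=O\,\Phi_t^*(A)\,O'$ for $O,O'\in\mathfrak M$ and bounded $A$. This proves item 1.

Direct substitution gives $\mathcal BQ^2\le-\delta Q^2+3\delta^2$ and $A_0Q^2\le\delta^2+\delta^2|Q|$. Hence
$$\mathcal L^*Q^2\le-\tfrac\delta2Q^2+5\delta^2. \tag{9}$$
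The orbit of a regular state therefore has bounded energy and is relatively compact in trace norm. The mean ergodic theorem gives item 2 for regular states, and contractivity extends it to all states.

Let $\rho$ be stationary and let $\rho'$ be a regular state. For every $t$, the state $\Phi_t\rho'$ is regular and
$$\|\Phi_t\rho'-\rho\|_1\le\|\rho'-\rho\|_1. \tag{10}$$
Take $\rho'$ close to $\rho$ and $t$ large. By (9) and lower semicontinuity, $\langle Q^2\rangle\le10\delta$ in $\rho$, and likewise for $P$. This is the energy bound.

Finally, (2) and density give $\operatorname{Tr}(\rho A_0f)=0$ for smooth $\pi$-periodic $f$. With $w=\cos^{2/\delta}x$, the density $\varrho$ of $x$ modulo $\pi$ thus solves $(wc(\varrho/w)')'=0$ on $(-\pi/2,\pi/2)$. So $\varrho/w=c_1+c_2\int_0^x(wc)^{-1}$. The integral diverges with opposite signs at the two endpoints, and $\varrho\ge0$ forces $c_2=0$. ∎

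## 6 Effect of photon loss

Let $\mathrm B$ denote Euler's beta function and define
$$\Gamma=\frac{\delta^2}{2\,\mathrm B\big(\frac12,\frac1\delta+\frac12\big)^2}\;\nu^{\frac1\delta+\frac12},\qquad\nu=\frac{\kappa(1+2n_{\rm th})}{2\epsilon^2}.$$
For small $\delta$ the prefactor is approximately $\delta/2\pi$.

**Theorem 2 (Sharp decay rate).** *Fix $\eta^2=\pi m$ with $m\ge3$ an integer, $\delta<1$ and $n_{\rm th}\ge0$. Let $\rho_t$ evolve under $\mathcal L_\kappa$ from any state $\rho_0$ independent of $\kappa$. For all integers $a,b$,*
$$\lim_{\kappa\to0}\ \sup_{t\ge0}\Big|\operatorname{Tr}(Z^aX^b\rho_t)-e^{-4\Gamma t\left(\sin^2\frac{\pi a}m+\sin^2\frac{\pi b}m\right)}\operatorname{Tr}(Z^aX^b\rho_0)\Big|=0 .$$

For the qutrit, $Z$ and $X$ decay at rate $3\Gamma$. For the qubit $m=4$, $Z'$ and $X'$ decay at rate $2\Gamma$.

The difficulty is the unbounded drift $\kappa x$ in (2). The energy estimates reach only moments of order $k<k_*$. At that order, excursions far enough for the drift to matter are as likely as logical errors. We therefore need to show that a large $|x|$ and a small $|\cos x|$ rarely occur together. In this section, constants may depend on everything except $\kappa$ and $t$.

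**Lemma 5 (Joint estimate).** *Fix $k$ with $\max(3,k_*-\frac14)<k<k_*$, and put $\mu=\nu^{(k-2)/(k-1)}\ge\nu$. If $\rho_0$ is regular and its law of $x$ is supported at positive distance from the walls, then*
$$\operatorname{Tr}\big(\rho_t(V_\nu+V_\mu g_2)\big)\le C\qquad(t\ge0).$$

*Proof.* The bound holds at $t=0$, and $\operatorname{Tr}(\rho_tg_k)\le C$ by (7). From (3) and (5),
$$\mathcal L_\kappa^*V_\nu\le\big(-\gamma_k+Cc+C\sqrt\nu\,\langle Q\rangle\big)V_\nu .$$
Where $Cc>\gamma_k/4$, the weight $V_\nu$ is bounded. Where $C\sqrt\nu\langle Q\rangle>\gamma_k/4$, we have
$$\sqrt\nu\langle Q\rangle V_\nu\le C(\sqrt\nu\langle Q\rangle)^kV_\nu\le Cg_k .$$
Thus $\mathcal L_\kappa^*V_\nu\le-\frac12\gamma_kV_\nu+Cg_k$, which bounds $\operatorname{Tr}(\rho_tV_\nu)$.

Next let $F=V_\mu g_2$. Use (3), (4), (5) and $|(c+\nu)V_\mu'|\le kV_\mu$ to get
$$\mathcal L_\kappa^*F\le\big(-\gamma_2+Cc+C\langle Q\rangle^{-1}+C\nu\mu^{-1/2}\langle Q\rangle\big)F .$$
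Where one of the three positive terms exceeds $\gamma_2/4$, its product with $F$ is at most, respectively, $Cg_2$, $CV_\mu$, or
$$C(\nu\mu^{-1/2}\langle Q\rangle)^{k-2}F\le C\nu^{k-2}\mu^{1-k}g_k=Cg_k .$$
Hence $\mathcal L_\kappa^*F\le-\frac14\gamma_2F+C(V_\nu+g_k)$, and the claim follows. ∎

*Proof of Theorem 2.* Smooth $\pi$-periodic cutoffs in $x$ and in $y$ commute. So regular states supported away from the walls in both variables are dense, and by contractivity we may assume that $\rho_0$ is one of them.

We first build an approximate eigenfunction, following Kramers' flux construction [15]. Put $w=(c+\nu)^{1/\delta}$, so that
$$A_\nu f=\frac{\delta^2}{2w}\big(w(c+\nu)f'\big)' .$$
Set
$$I_1=\int_{-\pi/2}^{\pi/2}w,\qquad I_2=\int_{-\pi/2}^{\pi/2}\frac1{w(c+\nu)} .$$
As $\nu\to0$, we have $I_1\to \mathrm B$ and $I_2\sim \mathrm B\,\nu^{-k_*/2}$, where $\mathrm B=\mathrm B(\frac12,\frac1\delta+\frac12)$. The second limit follows by rescaling the distance to the wall by $\sqrt\nu$. Hence $\Gamma_\nu:=\delta^2/(2I_1I_2)\sim\Gamma$.

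Let $\zeta=e^{2\pi ia/m}$. If $\zeta=1$, take $f=1$. Otherwise define, on $[-\pi/2,\pi/2]$,
$$\varphi(x)=1-\bar\zeta+(\zeta-2+\bar\zeta)\,\frac1{I_1}\int_{-\pi/2}^xw .$$
Since $\varphi(\pi/2)=\zeta\varphi(-\pi/2)$, this extends to a function of type $a$. It is Lipschitz uniformly in $\nu$, and $|\varphi|\le2$. Let $f$ be the unique primitive of type $a$ of $\varphi/(I_2w(c+\nu))$. Then $f\in W^{2,\infty}$ and
$$A_\nu f=-4\Gamma_\nu\sin^2(\pi a/m)\,Z^a,\qquad |f'|\le C\nu^{(k-1)/2}V_\nu. \tag{11}$$

The function $1/(I_2w(c+\nu))$ has integral one over each period and concentrates at the walls. Therefore $(\zeta-1)f(0)=\int_0^\pi f'\to\zeta-1$. It follows that $f$ is uniformly bounded and tends to $Z^a$ uniformly away from the walls. By Lemma 5, the probability that $|\cos x|\le s$ is at most $C(s^2+\nu)^{k/2}$. Hence
$$\sup_t\operatorname{Tr}\big(\rho_t|f-Z^a|^2\big)\to0. \tag{12}$$

Construct $h(y)$ from $b$ in the same way. By mollification, (2) remains valid for $\frac d{dt}\operatorname{Tr}(\rho_tfh)$. The function $|f'|$ is $\pi$-periodic, so it commutes with $h(y)$. Cauchy-Schwarz gives
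$$\kappa\,|\operatorname{Tr}(\rho_t\{x,f'h\})|\le C\nu\,\operatorname{Tr}(\rho_t|f'|)^{1/2}\operatorname{Tr}(\rho_t|f'|g_2)^{1/2}.$$
Now use (11), Lemma 5 and $V_\nu\le(\mu/\nu)^{k/2}V_\mu$. The right-hand side is at most
$$C\nu^{\frac{k+1}2-\frac k{4(k-1)}}\le C\nu^{\frac k2+\frac18}=o(\Gamma).$$
The same holds for the drift in $y$. By (11) and (12), $z(t)=\operatorname{Tr}(\rho_tfh)$ therefore satisfies, uniformly in $t$,
$$\dot z=-4\Gamma\big(\sin^2\tfrac{\pi a}m+\sin^2\tfrac{\pi b}m\big)z+o(\Gamma),\qquad z=\operatorname{Tr}(\rho_tZ^aX^b)+o(1).$$
If the bracket vanishes, then $Z^aX^b=1$ and there is nothing to prove. Otherwise, integrating the differential equation gives the theorem. ∎

## 7 Effect of general perturbations

For $v\in\mathbb R^2$, let $T_v=e^{i(v_1q+v_2p)}$ and $|v|=|v_1|+|v_2|$. Let $\operatorname{dist}(v)$ be the distance from $v$ to $\eta\mathbb Z^2$ in this norm. For an integer $r\ge1$, an operator has *degree $r$ and size $\lambda$* if it can be written
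$$\sum_{a+b\le r}\int T_vQ^aP^b\,d\pi_{ab}(v),\qquad\sum_{a,b}\|\pi_{ab}\|_{\rm TV}\le\lambda,$$
with complex measures $\pi_{ab}$ supported in $\{|v|\le r\eta,\ \operatorname{dist}(v)\le\epsilon\lambda\}$. Polynomials in $q,p$ correspond to $v=0$. Consider
$$\mathcal L'=-i[H,\cdot\,]+\sum_{j=1}^JD[M_j+E_j],\qquad H=H^\dagger,\quad J\ge2,\quad M_j=0\ \text{ for }j\ge3 .$$
This covers extra noise channels as well as errors in the two engineered ones.

| Perturbation | $r$ | $\lambda$, up to a constant |
|---|---|---|
| Photon loss $E_3=\sqrt\kappa\,\mathbf a$ | 1 | $\sqrt\kappa/\epsilon$ |
| Dephasing $E_3=\sqrt{\kappa_\phi}\,N$ | 2 | $\sqrt{\kappa_\phi}/\epsilon^2$ |
| Kerr effect $H=\kappa_{\rm K}N^2$ | 4 | $\lvert\kappa_{\rm K}\rvert/\epsilon^4$ |
| $\eta$ replaced by a nearby $\eta'$ in $M_1,M_2$ | 2 | $\lvert\eta'-\eta\rvert/\epsilon$ |

The last line follows from $e^{i\eta'q}-e^{i\eta q}=i\epsilon^{-1}\int_\eta^{\eta'}e^{isq}Q\,ds$.

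**Theorem 3 (Threshold).** *Let $\eta^2=\pi m$ with $m\ge3$ an integer. There is a constant $C_0=C_0(m,r,J)$ with the following property. Suppose that $H$ and the $E_j$ have degree $r$ and size $\lambda>0$, and that*
$$\epsilon\le1/C_0,\qquad \vartheta:=C_0\,\lambda\,|\log\epsilon|^{r+4}\le1 .$$
*Then, for every stationary state $\rho_0$ of $\mathcal L$, every realization $\Psi_t$ of $\mathcal L'$ and every $t\ge0$,*
$$\big\|\operatorname{Tr}_{\mathcal G}\Psi_t\rho_0-\operatorname{Tr}_{\mathcal G}\rho_0\big\|_1\le t\,\vartheta^{\,n/(r+1)},\qquad n=\Big\lfloor\frac1{2\epsilon\eta}\Big\rfloor .$$

For $\vartheta\le1/2$, the lifetime is exponential in $1/\epsilon$. No stability assumption is made on $\mathcal L'$.

The idea is to cut off the perturbation at high energy in such a way that it becomes a superposition of displacements concentrated very close to $\eta\mathbb Z^2$. Such displacements act almost trivially on the weights of Sec. 4 and on the logical operators.

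In this section $C$ depends only on $m,r,J$, and $\epsilon$ is small. We take $k=2n$, so that $\frac12\le k\delta\le1$ and $\gamma_k\ge\frac14$. With a small constant $\alpha\in(0,1)$ fixed below, set
$$\ell=\log n,\qquad R=\Big(\frac{\alpha}{\lambda\ell^{r+4}}\Big)^{1/(r+1)},\qquad\omega=\frac R{8\epsilon},\qquad\sqrt\mu=\frac{\eta n}\omega\le\frac4R .$$
For $C_0$ large we have $R\ge1$ and $\omega\ge1$. Write $\mathsf G=\mathsf G_{2n}$ and $\mathsf V=V_\mu(x)+V_\mu(y)$. Define
$$\Omega(v)=e^{|v|+\omega\operatorname{dist}(v)},\qquad\|A\|_\Omega=\inf\Big\{\int\Omega\,d|\pi|:\ A=\int T_v\,d\pi(v)\Big\}.$$
This norm is submultiplicative, is invariant under adjoints and dominates the operator norm.

**Lemma 6 (Short displacements).** *Let $W$ be one of $\langle Q\rangle^{2n}$, $\langle P\rangle^{2n}$, $V_\mu(x)$, $V_\mu(y)$, and let $O=Z^aX^b$. Then*
$$\|W^{1/2}A\psi\|\le\|A\|_\Omega\|W^{1/2}\psi\|,\qquad\|[O,A]\psi\|\le4\mu^{n/2}\|A\|_\Omega\|\mathsf V^{1/2}\psi\| .$$

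*Proof.* It suffices to treat $A=T_v$, with $\Omega(v)$ in place of $\|A\|_\Omega$. We have $|\partial_q\log g_{2n}|\le n\epsilon\le1$. By (5), $|\partial_q\log V_\mu|\le\omega$, and $V_\mu$ is $\eta$-periodic in $q$. So $T_v^\dagger WT_v\le\Omega(v)^2W$, which is the first bound.

The function $T_v^\dagger ZT_v$ equals $Z$ outside the set $\{|\cos x|\le\eta\operatorname{dist}(v)\}$. Let $\Pi_1$ be the projection on this set, and $\Pi_2$ its analogue in $y$. By (1), $\Pi_1$ commutes with $T_v^\dagger XT_v$. Hence $\|[O,T_v]\psi\|\le2\|\Pi_1\psi\|+2\|\Pi_2\psi\|$. Finally,
$$\|\Pi_1\psi\|\le\big(\mu+\eta^2\operatorname{dist}(v)^2\big)^{n/2}\|V_\mu^{1/2}\psi\|\le\mu^{n/2}e^{\omega\operatorname{dist}(v)}\|V_\mu^{1/2}\psi\|,$$
and likewise for $\Pi_2$. ∎

**Lemma 7 (Cutoff).** *Let $\beta(z)=1-\tanh^{2n}z$ and $S=\beta(Q/R)\beta(P/R)$. Let $A=T_vQ^aP^b$ with $a+b\le s\le2r$ and $\Omega(v)\le C$. Then*
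$$\|AS\|_\Omega\le CR^s\ell^{s+2},\qquad \|A\psi\|\le2\|\mathsf G^{1/2}\psi\|,$$
$$\|A(1-S)\psi\|+\|(1-S^\dagger)A\psi\|\le C\ell^sR^{s-n}\|\mathsf G^{1/2}\psi\| .$$

The proof is in Appendix C.

*Proof of Theorem 3.* By Theorem 1,
$$\operatorname{Tr}(\mathsf V\rho_0)\le\frac{2\pi}{\int_0^\pi|\cos|^{2/\delta}}\le C^n .$$
Use (7), (10) and the boundedness of $\mathsf V$. They show that $\rho_0$ is a trace-norm limit of regular states with $\operatorname{Tr}((\mathsf G+\mathsf V)\rho)\le C^n$. It suffices to prove the estimate for such a state, which we again call $\rho_0$.

*Step 1: the truncated generator.* Put $F_j=E_jS$ and
$$\tilde{\mathcal L}=-i[S^\dagger HS,\cdot\,]+\sum_jD[M_j+F_j],\qquad H'=S^\dagger HS+\tfrac i2\sum_j\big(M_j^\dagger F_j-F_j^\dagger M_j\big).$$
Expanding the dissipators gives
$$(\tilde{\mathcal L}^*-\mathcal L^*)O=i[H',O]+\sum_j\Big(D^*[F_j]O+[M_j^\dagger,O]F_j+F_j^\dagger[O,M_j]\Big). \tag{13}$$

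The operators $M_1,M_2$ are bounded combinations of monomials $T_vQ^aP^b$ with $a+b\le1$ and $v\in\eta\mathbb Z^2$. Since $\omega\epsilon\lambda\le1$, the operators $H$, $E_j$, $M_j^\dagger E_j$ and $E_j^\dagger E_j$, and their adjoints, are superpositions of monomials covered by Lemma 7. Their degrees are $r$, $r$, $r+1$, $2r$, and their total masses are at most $\lambda$, $\lambda$, $C\lambda$, $C\lambda^2$. Consequently
$$\|H'\|_\Omega+\sum_j\|F_j\|_\Omega\le C\lambda R^{r+1}\ell^{r+4}=C\alpha .$$
Together with (6), (13) and Lemma 6, this gives
$$(\tilde{\mathcal L}^*-\mathcal L^*)W\le C\alpha W$$
for each of the four weights $W$. We fix $\alpha$ so that $C\alpha\le1/32$.

Since $T_v^\dagger g_kT_v\le(1+|v|)^kg_k$, the same argument bounds $\tilde{\mathcal L}^*\mathsf G_k$ by a multiple of $\mathsf G_k$ for every $k$. So Lemma 3 applies to $\tilde{\mathcal L}$. By (7), its solution $\tilde\rho_t$ satisfies $\operatorname{Tr}(\mathsf G\tilde\rho_t)\le C^n$ for all $t$.

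To compare $\mathcal L'$ with $\tilde{\mathcal L}$, use $E_j-F_j=E_j(1-S)$ and
$$A-S^\dagger AS=(1-S^\dagger)A+S^\dagger A(1-S).$$
Every term of $(\mathcal L'-\tilde{\mathcal L})\rho$ then contains a factor estimated by the last bound of Lemma 7. As $\lambda(\ell R)^{r+1}\le1$, Cauchy-Schwarz gives, for regular states $\rho$,
$$\|(\mathcal L'-\tilde{\mathcal L})\rho\|_1\le CR^{-n}\operatorname{Tr}(\mathsf G\rho).$$
By (8),
$$\|\Psi_t\rho_0-\tilde\rho_t\|_1\le t\,(C/R)^n. \tag{14}$$

*Step 2: absorption at the walls.* The weight $V_\mu$ does not decay at the walls, where the dynamics stands still. We therefore discard the part of the state that reaches them. Let $0\le\chi\le1$ be a smooth function of $c$, equal to 1 for $c\le\mu$ and to 0 for $c\ge2\mu$. Put
$$\Xi=\chi(x)+\chi(y),\qquad\hat{\mathcal L}=\tilde{\mathcal L}-\tfrac12\{\Xi,\cdot\,\}.$$
The Fourier coefficients of $\chi$ decay rapidly, so Lemma 3 applies to $\hat{\mathcal L}$ as well. Call its solution $\hat\rho_t$.

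By (5),
$$A_0V_\mu\le\Big(\frac c2-\frac{c(1-c)}{4(c+\mu)}\Big)V_\mu .$$
The bracket is at most $-1/16$ when $\mu\le c\le1/10$. When $c\le\mu$ we have $\chi=1$, and when $c\ge1/10$ we have $V_\mu\le10^n$. In all cases,
$$A_0V_\mu-\chi V_\mu\le-\tfrac1{16}V_\mu+10^n .$$
Since $\Xi$ commutes with both terms of $\mathsf V$, we get $\hat{\mathcal L}^*\mathsf V\le-\mathsf V/32+2\cdot10^n$. Thus $\operatorname{Tr}(\mathsf V\hat\rho_t)\le C^n$ for all $t$.

Moreover, $\chi^2\le(3\mu)^nV_\mu$. So the Hilbert-Schmidt norm satisfies $\|\Xi\hat\rho_t^{1/2}\|_2\le(C/R)^n$, and (8) gives
$$\|\tilde\rho_t-\hat\rho_t\|_1\le t\,(C/R)^n. \tag{15}$$

*Step 3: logical observables.* Let $O=Z^aX^b$. By Lemma 4, $\mathcal L^*O=0$, and (13) holds with its last two terms equal to zero. Write
$$D^*[F]O=\tfrac12F^\dagger[O,F]+\tfrac12[O^\dagger,F]^\dagger F .$$
Lemma 6 then gives
$$\Big|\frac d{dt}\operatorname{Tr}(O\hat\rho_t)\Big|\le C\mu^{n/2}\operatorname{Tr}(\mathsf V\hat\rho_t)^{1/2}+\|\Xi\hat\rho_t^{1/2}\|_2\le(C/R)^n .$$
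The finitely many operators $O$ span an algebra containing all logical observables. With (14) and (15), the logical state therefore moves by at most $t(C/R)^n$. Substituting the value of $R$ and using $\ell\le|\log\epsilon|$ completes the proof. ∎

## 8 Protection at $\eta=\sqrt\pi$ by counting jumps

For $m=1$, the logical operator used in [6] is $\operatorname{Sign}\cos x$. It commutes with $M_1$ and anticommutes with $M_2$, so each jump of $M_2$ flips it. These flips can be tracked in a Pauli frame, as is done for discrete stabilization rounds [2].

To model the record, add two bits and replace $M_j$ by $M_j\sigma_j^x$. A register that starts diagonal in the $\sigma^z$ basis stays diagonal and stores the parities of the two jump counts. The reduced dynamics of the oscillator is unchanged. Define
$$\check Z=e^{i\pi\iota(x)/m}\sigma_2^z,\qquad\check X=e^{i\pi\iota(y)/m}\sigma_1^z .$$
These operators satisfy $\check Z\check X=e^{-i\pi/m}\check X\check Z$ and $\check Z^{2m}=\check X^{2m}=1$. They define a subsystem of dimension $2m$.

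**Theorem 4 (Recorded jumps).** *Let $\eta^2=\pi m$ with $m\ge1$ an integer, and $\delta<1$. For this subsystem, with all noise acting on the oscillator only:*

1. *Theorem 1 holds with $d=2m$.*
2. *Theorem 2 holds for $\check Z^a\check X^b$, with $m$ replaced by $2m$ in the two sines.*
3. *Theorem 3 holds when $E_1=E_2=0$ and $H,E_3,\dots,E_J$ are polynomials in $q,p$.*

*Proof.* Redefine type $a$ by $f(x+\pi)=e^{i\pi a/m}f(x)$. Then $M_2f=(-1)^afM_2$, so $f(x)(\sigma_2^z)^a$ commutes with $M_2\sigma_2^x$ and its adjoint. The same holds for $h(y)(\sigma_1^z)^b$ and $M_1\sigma_1^x$. Hence (2) and Lemma 4 hold with these factors attached.

Functions of $x$ with period $\pi$ still commute with $h(y)$. The weights do not involve the register, so their estimates are unchanged. The proofs of Theorems 1 and 2 now apply as written, with $\zeta=e^{i\pi a/m}$.

In the proof of Theorem 3, replace $\operatorname{dist}(v)$ by $|v|$. Lemmas 6 and 7 keep their proofs. Monomials with $v\ne0$ entered the perturbation only through $M_j^\dagger E_j$, which now vanishes. ∎

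For the parameters $\eta=\sqrt\pi$ and $\epsilon=0.15$ of [6], the recorded qubit has $\check Z$ and $\check X$ decay rates asymptotic to $4\Gamma$, proportional to $\kappa^{4.26\ldots}$ as $\kappa\to0$. The exponent fitted in [6] without the record is $0.88$.

## 9 POSSIBLE IMPLEMENTATIONS

In the circuit of [4], the required impedance is proportional to $\eta^2$ and equals $2R_Q$ at $\eta=2\sqrt\pi$, where $R_Q$ is the resistance quantum.

- The qubit $m=4$ uses that same impedance. Its dissipators are the two sine dissipators of the four-channel scheme.
- The qutrit $m=3$ needs two channels and an impedance $\frac32R_Q$.
- The recorded qubit $m=1$ needs only $\frac12R_Q$, but relies on perfect counters.

The autonomous encodings use a grid of spacing $\sqrt{\pi/m}$, finer than that of the standard GKP qubit. Their advantage over the linearized four-channel scheme is the absence of an error floor as the noise vanishes. We do not claim that they perform better at every noise strength. We also work with the reduced Lindblad equation and do not analyze the elimination of the ancillary modes.

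## 10 CONCLUDING REMARKS

When $\eta^2/\pi$ is an integer at least 3 and $\epsilon\eta<1$, the two dissipators of [6] define an autonomous quantum memory with no intrinsic logical error. The degeneracy at the walls, which complicates the spectral analysis in [6], is what makes the cell index exactly conserved. It also makes the order of correction of photon loss grow like $1/\epsilon$.

Several questions remain open. Theorem 1 gives convergence only in time average, and we have not estimated the mixing time on $\mathcal G$. Theorem 2 is not uniform in $\epsilon$. Theorem 3 is uniform, but its exponent is not sharp and we have not optimized its threshold. Finally, we have not classified the conserved quantities for other values of $\eta$.

## APPENDIX

### A. Proof of Lemma 2

In terms of the variable $Q$,
$$\frac{dg_k}{dQ}=\frac{kQ}{1+Q^2}\,g_k,\qquad\frac{d^2g_k}{dQ^2}=\frac{k(1+(k-1)Q^2)}{(1+Q^2)^2}\,g_k .$$
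Since $\partial_x=\delta\eta^{-2}\partial_Q$, the derivative bounds in (4) follow.

For $|s|\le2\delta$ we have $g_k(Q+s)=g_k(Q)(1+O(\langle Q\rangle^{-1}))$, with a constant depending only on a bound for $k\delta$. Write
$$\mathcal Bg=\tfrac14(1+Q^2)(g_++g_--2g)-\tfrac12Q(g_+-g_-)+|u|_++|u|_- .$$
For $|Q|\ge4$, the mean value theorem gives
$$\frac{\mathcal Bg_k}{g_k}=\frac{\delta^2k(k-1)}4-\delta k+2\cdot\frac{\delta^2k(k-1)}8+O(|Q|^{-1})=-\gamma_k+O(|Q|^{-1}).$$
For $|Q|\le4$, both this ratio and $\gamma_k$ are bounded. This proves (4).

Let $z=c/(c+\mu)$ and $\theta=(c+\nu)/(c+\mu)\le1$. Differentiation gives $V_\mu'=k\sin x\cos x\,V_\mu/(c+\mu)$ and
$$A_\nu V_\mu=\frac{\delta^2k}2\Big(\theta c-\theta(1-c)+\big((k+2)\theta-2-\tfrac2\delta\big)(1-c)z\Big)V_\mu .$$
Replacing $\theta$ by 1 in the first and third terms yields (5).

For (6), note that $[W,M_1]=-\delta\cos x\,W'$ is bounded in modulus by $CW$, and that $[V_\mu,M_2]=0$. For $g=g_k$,
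$$[g,M_2]=\tfrac1{2i}\big(T(g_--g)(1+Q)-T^{-1}(g_+-g)(1-Q)\big).$$
We conclude using $\langle Q\rangle|g_\pm-g|\le Cg$ and $C^{-1}g\le g_\pm\le Cg$. ∎

### B. Proof of Lemma 3

Take a maximal dissipative extension of $K$. The map $\psi\mapsto(L_j\psi)_j$ is a contraction on $\mathcal S$ for the Hilbert seminorm $(-2\operatorname{Re}\langle\psi,K\psi\rangle)^{1/2}$. By orthogonal projection, it extends as a contraction to the larger domain. Davies' minimal semigroup [16] is then a realization.

For uniqueness we use the following theorem of Fagnola and Mora [17, Theorem 2.3]. Let $\Lambda\ge0$ be self-adjoint, and let $K,L_j$ be bounded on its domain with the graph norm. Suppose that
$$2\operatorname{Re}\langle\psi,K\psi\rangle+\sum_j\|L_j\psi\|^2\le0$$
on a core of $\Lambda$, and that
$$2\operatorname{Re}\langle\Lambda^2\psi,K\psi\rangle+\sum_j\|\Lambda L_j\psi\|^2\le C(\|\psi\|^2+\|\Lambda\psi\|^2)$$
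on a core of $\Lambda^2$. Let $B^j$ be independent real Brownian motions. For $\psi_0$ in the domain of $\Lambda$, the equation
$$d\psi_t=K\psi_t\,dt+\sum_jL_j\psi_t\,dB^j_t$$
then has a unique strong solution with $\mathbb E\|\psi_t\|^2\le\|\psi_0\|^2$ and $\mathbb E\|\Lambda\psi_t\|^2$ locally bounded. It satisfies
$$\mathbb E\|\Lambda\psi_t\|^2\le e^{Ct}\big(\|\Lambda\psi_0\|^2+Ct\|\psi_0\|^2\big).$$

For even $k$, the operator $\mathsf G_k$ is globally elliptic. It is therefore essentially self-adjoint on $\mathcal S$, with the same form domain as $N^{k/2}$ [18, Chapter IV]. Apply the theorem with $\Lambda=\mathsf G_k^{1/2}$ for all large even $k$. By uniqueness, the solutions for different $k$ coincide.

Start from the eigenvectors of a regular $\rho_0$, which lie in $\mathcal S$, and sum the corresponding operators $\mathbb E|\psi_t\rangle\langle\psi_t|$ with the eigenvalues as weights. This gives a family $\rho_t$ with locally bounded moments of all orders. By Itô's formula, $\rho_t=\rho_0+\int_0^t\mathcal K\rho_s\,ds$, and the identity holds in every trace norm weighted by powers of $N$.

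The generator of any realization $\Psi_t$ of $\mathcal K'$ is closed, so it equals $\mathcal K'$ on regular operators. Differentiating $\Psi_{t-s}\rho_s$ in $s$ gives (8). Taking $\mathcal K'=\mathcal K$ gives uniqueness. ∎

### C. Proof of Lemma 7

We take $\epsilon$ small enough that $n\ge\max(3,2r)$.

*Products of quadratures.* Let $\mathsf m$ be the maximum of $\|U\psi\|$ over all products $U$ of at most $n$ factors $Q,P$. If $U$ has $j$ factors, then $U^\dagger U$ contains at least $j$ copies of one of the two. Moving $j$ such copies to the left takes at most $j^2$ transpositions. Each transposition produces $\pm i\epsilon^2$ times a product of $2j-2$ factors. Therefore
$$\mathsf m^2\le\mathsf m\,\|\mathsf G^{1/2}\psi\|+n^2\epsilon^2\mathsf m^2 .$$
Since $n\epsilon\le\frac12$,
$$\mathsf m\le2\|\mathsf G^{1/2}\psi\|. \tag{16}$$
This gives the bound on $\|A\psi\|$.

*The norm of $AS$.* In the strip $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh z|\le1$. Hence
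$$|\beta(z)|\le\min\big(2,\;n|1-\tanh^2z|\big)\le\min\big(2,\;4ne^{-2|\operatorname{Re}z|}\big).$$
By Cauchy's estimates, the derivatives of order $j\le2r$ obey the same bound, up to a constant, for $|\operatorname{Im}z|\le\frac12$. So $z^a\beta^{(j)}(z)$ is at most $C\ell^a$ on the real line. Shifting the contour shows that its Fourier transform is at most $C\ell^{a+1}e^{-|\tau|/2}$.

The operator $e^{i\tau Q/R}$ is a displacement of weight $\Omega\le e^{(1+\omega)\epsilon|\tau|/R}\le e^{|\tau|/4}$. It follows that
$$\|Q^a\beta^{(j)}(Q/R)\|_\Omega\le CR^a\ell^{a+1},$$
and likewise for $P$. The bound on $\|AS\|_\Omega$ now follows from the commutation formula
$$P^bf(Q/R)=\sum_{j\le b}\binom bj\Big(\frac{-i\epsilon^2}R\Big)^jf^{(j)}(Q/R)\,P^{b-j}. \tag{17}$$

*The remainders.* For real $z$ and $0\le j\le2n$, we have $0\le1-\beta(z)\le|z|^j$. Write
$$1-S^\dagger=\big(1-\beta(P/R)\big)+\beta(P/R)\big(1-\beta(Q/R)\big).$$
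Then
$$\|(1-S^\dagger)A\psi\|\le R^{s-n}\big(\|Q^{n-s}A\psi\|+\|P^{n-s}A\psi\|\big).$$
Commuting $T_v$ to the left shifts $Q$ and $P$ by at most $\epsilon|v|$. By (16), each norm on the right is at most $2(1+\epsilon|v|)^n\|\mathsf G^{1/2}\psi\|\le C\|\mathsf G^{1/2}\psi\|$.

For $A(1-S)$, write
$$1-S=\big(1-\beta(Q/R)\big)+\beta(Q/R)\big(1-\beta(P/R)\big)$$
and apply (17) to each term.

For the first term, the $j$-th derivative of $\tanh^{2n}$ is a polynomial in $\tanh$, divisible by $\tanh^{2n-j}$, with coefficients $O(n^j)$. It is therefore at most $Cn^j|z|^{n-s}$. Since $n\epsilon^2\le1$, (16) bounds this contribution by $CR^{s-n}\|\mathsf G^{1/2}\psi\|$.

For the second term, use
$$\|Q^a\beta^{(j)}(Q/R)\|\le C(R\ell)^a,\qquad\|P^{b-j}(1-\beta(P/R))\psi\|\le R^{b-n}\|\mathsf G^{1/2}\psi\| .$$
This contribution is at most $C\ell^sR^{s-n}\|\mathsf G^{1/2}\psi\|$. ∎

## References

[1] D. Gottesman, A. Kitaev and J. Preskill. Encoding a qubit in an oscillator. *Phys. Rev. A* 64, 012310, 2001.

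[2] B. Royer, S. Singh and S. M. Girvin. Stabilization of finite-energy Gottesman-Kitaev-Preskill states. *Phys. Rev. Lett.* 125, 260509, 2020.

[3] L.-A. Sellem, P. Campagne-Ibarcq, M. Mirrahimi, A. Sarlette and P. Rouchon. Exponential convergence of a dissipative quantum system towards finite-energy grid states of an oscillator. arXiv:2203.16836, 2022.

[4] L.-A. Sellem, A. Sarlette, Z. Leghtas, M. Mirrahimi, P. Rouchon and P. Campagne-Ibarcq. Dissipative protection of a GKP qubit in a high-impedance superconducting circuit driven by a microwave frequency comb. *Phys. Rev. X* 15, 011011, 2025.

[5] L.-A. Sellem, R. Robin, P. Campagne-Ibarcq and P. Rouchon. Stability and decoherence rates of a GKP qubit protected by dissipation. *IFAC World Congress*, 2023.

[6] R. Robin, P. Rouchon and L.-A. Sellem. Stabilization of finite-energy grid states of a quantum harmonic oscillator by reservoir engineering with two dissipation channels. arXiv:2604.13529, 2026.

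[7] F. Nathan, L. O'Brien, K. Noh, M. H. Matheny, A. L. Grimsmo, L. Jiang and G. Refael. Self-correcting GKP qubit and gates in a driven-dissipative circuit. arXiv:2405.05671, 2024.

[8] B. C. H. Cheung, L. B. Kristensen, F. Nathan and M. Kastoryano. Subsystem self-correction of the GKP qubit. arXiv:2609.07702, 2026.

[9] J. Lebreuilly, K. Noh, C.-H. Wang, S. M. Girvin and L. Jiang. Autonomous quantum error correction and quantum computation. arXiv:2103.05007, 2021.

[10] R. Liang and R. Robin. Exponential suppression of bit-flip errors in dissipative cat qubits. arXiv:2611.01296, 2026.

[11] E. Knill, R. Laflamme and L. Viola. Theory of quantum error correction for general noise. *Phys. Rev. Lett.* 84, 2525, 2000.

[12] G. Pantaleoni, B. Q. Baragiola and N. C. Menicucci. Modular bosonic subsystem codes. arXiv:1907.08210, 2019.

[13] M. H. Shaw, A. C. Doherty and A. L. Grimsmo. Stabilizer subsystem decompositions for single- and multi-mode Gottesman-Kitaev-Preskill codes. arXiv:2210.14919, 2022.

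[14] M.-D. Choi. A Schwarz inequality for positive linear maps on C*-algebras. *Illinois J. Math.* 18, 565, 1974.

[15] H. A. Kramers. Brownian motion in a field of force and the diffusion model of chemical reactions. *Physica* 7, 284, 1940.

[16] E. B. Davies. Quantum dynamical semigroups and the neutron diffusion equation. *Rep. Math. Phys.* 11, 169, 1977.

[17] F. Fagnola and C. M. Mora. Stochastic Schrödinger equations and applications to Ehrenfest-type theorems. arXiv:1207.2939, 2012.

[18] M. A. Shubin. *Pseudodifferential Operators and Spectral Theory*. Springer, 2nd edition, 2001.
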